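\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,natbib,parskip}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\tq}{\widetilde q}
\newcommand{\hd}{\widehat\delta}

\title{The Extrapolation Horizon:\\ Minimax Causal Estimation under Weak Overlap in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak overlap and high dimension are usually handled by extrapolating with an outcome model.
We determine how accurately the average treatment effect on the treated can be estimated without one.
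Outcomes are bounded and otherwise arbitrary.
Control and treated covariates are Gaussian, with unknown means at Mahalanobis distance $\delta$ and an unknown common covariance, and $p/n\to\psi\in(0,1)$.
We obtain the minimax mean squared error, up to logarithmic factors, for every $\delta$.
Dimension changes the exponent: under moderately weak overlap the oracle rate $(1+\chi^2)/n$ becomes $(1+\chi^2)^{1/(1-p/n)}/n$.
We also locate the point at which estimation breaks down.
Uniformly in $\delta$, the minimax risk is $\Phi(\delta-h_n)^2+o(1)$, where $h_n^2=2(\tanh\kappa/\kappa)\log n$ and $\cosh\kappa=1/(1-p/n)$.
Explicit signed weights, which deconvolve the error in the estimated propensity score, attain the rate adaptively and give uniformly valid confidence intervals.
Nonnegative outcome-free weights fail at the strictly smaller distance $\{2(1-p/n)\log n\}^{1/2}$.
Negative weights can therefore be necessary for consistency even when nothing is assumed about the shape of the response surface.
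\end{abstract}

\section{Introduction}

Many observational analyses use outcomes recorded in one population to answer a question about a second population with different covariates.
For the average treatment effect on the treated (ATT), the controls supply the untreated outcomes, and the treated units supply the distribution over which those outcomes must be averaged.
Two features make this difficult.
Under weak overlap, few controls resemble the treated, so even the true density ratio gives unstable weights \citep{crump,khan}.
In high dimensions, overlap is harder to maintain \citep{damour}, and the density ratio itself cannot be learned accurately.

\citet{yang} study these features together.
They let the dimension $p$ grow in proportion to the sample size $n$ and index extrapolation by an exponent $\eta$.
In terms of overlap, $\eta$ corresponds to a $\chi^2$ divergence of order $n^{1-\eta}$ and an oracle effective sample size of order $n^\eta$.
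Under a coupled scaling of mean shift and weight concentration, their ridge-augmented weights have prediction risk of order $n^{-\eta}$.
This risk is an average over affine response surfaces with random coefficients.
As those authors point out, the resulting intervals carry no frequentist guarantee for the fixed causal estimand.

Two questions remain.
\emph{First}, how much extrapolation do the data support without an outcome model?
If the density ratio is known, the error is at most of order $n^{-\eta}$, and estimation remains possible until the Kullback--Leibler divergence reaches $\log n$ \citep{chatterjee}.
It is not clear whether estimating the ratio in proportional dimension costs a constant, a power of $n$, or consistency.
\emph{Second}, should the weights be allowed to be negative?
Augmentation produces negative weights, and these are commonly read as reliance on the outcome model \citep{chattopadhyay,arbour}.

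We answer both questions for Gaussian covariates with an unknown mean shift and an unknown common covariance, the design used in the simulations of \citet{yang}.
The main step is to show that this $p$-dimensional problem is governed by a one-dimensional deconvolution problem that can be solved explicitly.

\subsection{Contribution}

There are four results.
Let $\delta$ be the Mahalanobis distance between the groups, and let $\cosh\kappa=1/(1-p/n)$.

\begin{enumerate}[(a)]
\item \textbf{The minimax rate at every level of overlap.}
Theorem~\ref{thm:rate} gives the minimax risk over all bounded outcome laws, up to logarithmic factors.
There are three regimes (Corollary~\ref{cor:regimes}).
In the first, the oracle exponent $\eta$ is replaced by $(\eta-\psi)/(1-\psi)$, where $\psi=\lim p/n$.

\item \textbf{An exact extrapolation horizon.}
Theorem~\ref{thm:horizon} shows that the limiting minimax risk is the squared fraction of the treated population whose standardised score exceeds $h_n=\{2(\tanh\kappa/\kappa)\log n\}^{1/2}$.
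On the logarithmic scale, the required sample size rises from $\exp(\mathrm{KL})$ to $\exp(\mathrm{KL}\cdot\kappa/\tanh\kappa)$.

\item \textbf{Adaptive weights and frequentist intervals.}
Algorithm~1 gives outcome-free weights that attain the rate without knowledge of the overlap.
Theorem~\ref{thm:adaptive} gives confidence intervals for the fixed ATT that are valid with no restriction on overlap and have optimal length up to logarithmic factors.

\item \textbf{Necessity of negative weights.}
Theorem~\ref{thm:sign} shows that nonnegative outcome-free weights have the shorter horizon $\{2(1-p/n)\log n\}^{1/2}$.
Between the two horizons, all such weights are inconsistent, while signed weights converge at a polynomial rate.
\end{enumerate}

\subsection{Related work}

The closest results without an outcome model concern importance sampling and off-policy evaluation.
\citet{chatterjee} establish the $\exp(\mathrm{KL})$ sample-size threshold for a known density ratio.
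For finitely many actions, \citet{ma} characterise the minimax risk with a known ratio and show that an unknown ratio can be harder.
They also improve on the plug-in estimator by polynomial approximation.
In our setting the covariates are continuous and the propensity model is correctly specified, so the loss comes entirely from its dimension.

Under limited overlap, one can change the target population \citep{crump} or restrict the response surface, for example to a convex smoothness class \citep{armstrong} or an analytic class \citep{beyond}.
We retain the ATT and impose only boundedness.
Work on causal estimation under proportional asymptotics has mainly used linear or generalised linear outcomes with propensity signals of bounded strength \citep{celentano,chen,jiang}.
\citet{lu} determines the minimax rate for a linear regression functional with unknown covariance when $p>n$.
The slow rates found here have a different source: they occur at every $\psi\in(0,1)$, where least squares would suffice for an affine surface.
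To our knowledge, neither the minimax exponent nor the consistency threshold was known when the divergence and the dimension grow together.

Several ingredients are classical.
The loss of alignment caused by inverting a sample covariance has the beta law found by \citet{reed}.
Weighting by a function whose conditional mean equals the desired weight is the measurement-error correction of \citet{mccaffrey}.
Diagonalising a Gaussian kernel by Hermite functions is standard \citep{zhu}.
Our matching bounds follow the bias--variance duality of \citet{donoho} and \citet{polyanskiy}, and the lower bounds use the second-moment method for mixtures \citep{ingster}.

\section{Causal Setup and the Oracle Benchmark}

\subsection{Estimand and Gaussian covariate shift}

We observe independent units $(x_i,a_i,y_i)$, with $n_0$ controls ($a_i=0$), $n_1$ treated units ($a_i=1$), and $n=n_0+n_1$.
Group sizes are fixed, and units within a group are identically distributed.
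Write $\PP_t$ for the covariate law in group $t$ and $m_0(x)=\EE(y\mid x,a=0)$.
Under consistency and unconfoundedness for $y(0)$,
\[
\tau_{\mathrm{ATT}}=\EE(y\mid a=1)-\mu_0,\qquad \mu_0=\int m_0\,d\PP_1 .
\]

\begin{assumption}[Proportional Gaussian design]\label{asm:design}
For $t=0,1$, $\PP_t=\cN(\nu_t,\Sigma)$ on $\RR^p$, with $\nu_0,\nu_1$ and $\Sigma\succ0$ unknown.
As $n\to\infty$, $n_0/n\to\pi_0\in(0,1)$ and $p/n\to\psi\in(0,1)$.
\end{assumption}

\begin{assumption}[Bounded outcomes]\label{asm:outcome}
The outcomes lie in $[-1,1]$. Their conditional law given $(x,a)$ is otherwise arbitrary.
\end{assumption}

Positivity holds automatically, and the propensity score is logistic.
For a data-generating law $P$, set
\[
\delta(P)^2=(\nu_1-\nu_0)^\top\Sigma^{-1}(\nu_1-\nu_0)
=\log\{1+\chi^2(\PP_1\|\PP_0)\}=2\,\mathrm{KL}(\PP_1\|\PP_0).
\]
A $\chi^2$ divergence of order $n^{1-\eta}$ thus corresponds to $\delta(P)^2\approx(1-\eta)\log n$.
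Let $\mathcal P_n(\delta)$ contain the laws satisfying Assumptions~\ref{asm:design}--\ref{asm:outcome} with $\delta(P)\le\delta$.
We study
\[
R_n(\delta)=\inf_{\widehat\mu}\sup_{P\in\mathcal P_n(\delta)}\EE_P(\widehat\mu-\mu_0)^2 ,
\]
where the infimum is over all estimators.
The estimator $\widehat\mu=0$ gives $R_n(\delta)\le1$.

Every statement about $R_n$ below also holds for $\tau_{\mathrm{ATT}}$.
The treated outcome mean $\bar y_1$ has variance at most $1/n_1$, and our lower bounds set all treated outcomes to zero.

Throughout, $L=\log n$, and $\vp$ and $\Phi$ are the standard normal density and distribution function.
We write $\vp_\delta=\vp(\cdot-\delta)$ and $w_\delta=\vp_\delta/\vp$, so that $w_\delta(t)=e^{\delta t-\delta^2/2}$.

\subsection{Weighting with known and estimated scores}\label{sec:oracle}

When $\delta=\delta(P)>0$, the standardised score $(\nu_1-\nu_0)^\top\Sigma^{-1}(x-\nu_0)/\delta$ has density $\vp$ among controls and $\vp_\delta$ among the treated.
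The density ratio is $w_\delta$ evaluated at this score.

Suppose an oracle knows the ratio and clips it at a level $t$.
For $b\in[0,1]$, put $M_b=\int w_\delta^{1+b}\vp=e^{b(1+b)\delta^2/2}$.
The bias is at most $t^{-b}M_b$ and the variance is at most $t^{1-b}M_b/n_0$.
Taking $t^{1+b}=n_0M_b$ and $\theta=2b/(1+b)$ bounds the oracle risk by
\begin{equation}\label{eq:oracle}
2\min_{0\le\theta\le1}n_0^{-\theta}\exp\Big\{\delta^2\frac{\theta}{2-\theta}\Big\}.
\end{equation}

When the score is estimated and $\delta$ is large, its correlation with the true score is close to $\sqrt q$, where
\[
q=q_n=1-p/n .
\]
Define $T_\rho f(t)=\EE f(\rho t+\sqrt{1-\rho^2}\,N)$ for $|\rho|\le1$ and $N\sim\cN(0,1)$.
Informally, weighting by a function $f$ of the estimated score acts like weighting by $T_{\sqrt q}f$ of the true score.
The density ratio must therefore be deconvolved before it is used.
Proposition~\ref{prop:score} makes this precise, and Lemma~\ref{lem:reduction} shows that no estimator avoids the cost.

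\section{Minimax Extrapolation Risk}

\subsection{The minimax rate}

For $q\in(0,1)$, define $\kappa>0$ by $\cosh\kappa=1/q$, and put $s=\tanh\kappa=\sqrt{1-q^2}$.
Let
\begin{equation}\label{eq:rate}
\Lambda_q(\theta)=\frac{\tanh(\kappa\theta/2)}{\tanh\kappa-\tanh(\kappa\theta/2)}\quad(\theta<2),
\qquad
r_n(\delta;q)=\min_{0\le\theta\le1}n^{-\theta}\exp\{\delta^2\Lambda_q(\theta)\}.
\end{equation}
We abbreviate $r_n(\delta)=r_n(\delta;q_n)$. Note that $1/n\le r_n(\delta)\le1$.

\begin{theorem}[Minimax rate]\label{thm:rate}
Under Assumptions~\ref{asm:design}--\ref{asm:outcome}, there are constants $c,C>0$, depending only on $(\pi_0,\psi)$, such that for all large $n$ and all $\delta\ge0$,
\[
cL^{-5}\,r_n(\delta)\le R_n(\delta)\le CL^{2}\,r_n(\delta).
\]
\end{theorem}

As $q\uparrow1$, $\Lambda_q(\theta)\to\theta/(2-\theta)$, which recovers the exponent in \eqref{eq:oracle}.
For $q<1$, strict concavity of $\tanh$ gives
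\begin{equation}\label{eq:strict}
\Lambda_q(\theta)>\theta/(2-\theta)>\theta/2\qquad(0<\theta\le1).
\end{equation}
Hence every estimator loses a power of $n$ relative to the oracle whenever $\delta^2/L$ has a limit in $(0,2)$.

\subsection{The extrapolation horizon}

At the boundary of consistency the risk can be found exactly.
With $\kappa$ evaluated at $q_n$, define
\[
h_n=\Big(2\,\frac{\tanh\kappa}{\kappa}\,\log n\Big)^{1/2}.
\]

\begin{theorem}[Exact limiting risk]\label{thm:horizon}
Under Assumptions~\ref{asm:design}--\ref{asm:outcome},
\[
\sup_{\delta\ge0}\big|R_n(\delta)-\Phi(\delta-h_n)^2\big|\longrightarrow0 .
\]
In particular, uniformly consistent estimation over $\mathcal P_n(\delta_n)$ is possible if and only if $h_n-\delta_n\to\infty$.
\end{theorem}

The quantity $\Phi(\delta-h_n)$ is the treated mass with score above $h_n$.
The risk is therefore the same as if $m_0$ were known below $h_n$ and only the bounds of \citet{manski} were available above it.
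The largest control score is about $\sqrt{2L}$, so polynomially many controls do lie beyond the horizon.
They are of no use because the data do not reveal which controls they are.

\subsection{Overlap regimes and the role of the design assumptions}

\begin{corollary}[Three regimes]\label{cor:regimes}
Suppose $\delta_n^2/L\to\omega\in[0,\infty)$, and evaluate $\kappa$ at $q=1-\psi$. Set
\[
\omega_1=\frac{q\tanh(\kappa/2)}{\kappa},\qquad \omega_2=\frac{2\tanh\kappa}{\kappa}.
\]
Under Assumptions~\ref{asm:design}--\ref{asm:outcome}, $R_n(\delta_n)=n^{-\alpha+o(1)}$, where:
\begin{enumerate}[(a)]
\item if $\omega\le\omega_1$, then $\alpha=1-\omega/(1-\psi)$;
\item if $\omega_1<\omega<\omega_2$, then $\alpha=\theta-\omega\Lambda_q(\theta)>0$, where $\theta\in(0,1)$ solves $2q\sinh^2(\kappa-\kappa\theta/2)=\omega\kappa\sinh\kappa$;
\item if $\omega\ge\omega_2$, then $\alpha=0$, and $R_n(\delta_n)\to1$ when $\omega>\omega_2$.
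\end{enumerate}
\end{corollary}

With $\omega=1-\eta$, part (a) reads $\alpha=(\eta-\psi)/(1-\psi)$.
Table~\ref{tab:thresholds} evaluates the thresholds.
For example, take $\psi=0.9$ and $\eta=0.3$.
The oracle then has risk $O(n^{-0.3})$, yet no feasible estimator has smaller limiting worst-case risk than the constant zero.

\begin{table}[ht]
\centering\small
\caption{Thresholds for $\omega=\lim\log(1+\chi^2)/\log n$. The oracle consistency threshold is $2$.}
\label{tab:thresholds}
\begin{tabular}{lccccc}
\toprule
Aspect ratio $\psi$ & $\downarrow0$ & $0.25$ & $0.5$ & $0.75$ & $0.9$\\
\midrule
End of the first regime, $\omega_1$ & 0.500 & 0.356 & 0.219 & 0.094 & 0.030\\
Nonnegative weights fail, $2(1-\psi)$ & 2.000 & 1.500 & 1.000 & 0.500 & 0.200\\
All estimators fail, $\omega_2$ & 2.000 & 1.663 & 1.315 & 0.938 & 0.665\\
\bottomrule
\end{tabular}
\end{table}

The next result shows that the lower bounds do not rest on degenerate covariances.
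It also explains why we assume $\psi<1$ and a common covariance.

\begin{proposition}[Variations on the design]\label{prop:design}
Fix $\zeta>0$. Each part modifies Assumption~\ref{asm:design} only as stated.
\begin{enumerate}[(a)]
\item There is $\Gamma<\infty$ such that the minimax risk under the added restriction $\Gamma^{-1}I\preceq\Sigma\preceq\Gamma I$ is at least $n^{-\zeta}r_n(\delta)$ for all $\delta$ and all large $n$. This risk tends to one if $\delta\ge(1+\zeta)h_n$.
\item If $\liminf p/n\ge1$, then $R_n(\sqrt{\zeta L})\to1$.
\item If the two covariances may differ by an unknown rank-one matrix, the minimax risk over designs with $\chi^2(\PP_1\|\PP_0)\le\zeta$ is bounded away from zero.
\end{enumerate}
\end{proposition}

\section{Deconvolution Weights, Confidence Intervals, and Sign Constraints}

\subsection{Weighting by an estimated score}\label{sec:score}

Split the controls into a calibration fold and an evaluation fold $\mathcal I_{\mathrm E}$, each of size $m=\lfloor n/L\rfloor$, and a pilot fold containing the rest.
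The pilot controls and all treated covariates are used to estimate the score.
Let $\Delta$ be their treated-minus-control mean difference.
Let $W$ be their pooled within-group sum-of-squares matrix, which has $M=n-2m-2$ degrees of freedom.
Set
\begin{equation}\label{eq:pilot}
\tq=1-p/M,\qquad \hd^{\,2}=(M-p)\,\Delta^\top W^{-1}\Delta .
\end{equation}
For $i\in\mathcal I_{\mathrm E}$, let $t_i$ be $x_i^\top W^{-1}\Delta$, standardised by the sample mean and standard deviation of the same linear function on the calibration fold.
Given a jointly measurable family of profiles $\{f_d:d\ge0\}$, define
\begin{equation}\label{eq:estimator}
\gamma_i=\frac{f_{\hd}(t_i)}{m},\qquad
\widehat\mu_0=\operatorname{clip}_{[-1,1]}\Big(\sum_{i\in\mathcal I_{\mathrm E}}\gamma_iy_i\Big).
\end{equation}
Write $\|f\|_\vp^2=\int f^2\vp$, and write $\|\cdot\|_1$ and $\|\cdot\|_2$ for Lebesgue norms.

\begin{proposition}[Risk of score weights]\label{prop:score}
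Suppose Assumptions~\ref{asm:design}--\ref{asm:outcome} hold, $\delta=\delta(P)\le\sqrt{3L}$, and each $f_d$ is Lipschitz with $\|f_d\|_\infty\le n^2$. Put
\[
B_n(d)=\big\|\vp\,T_{\sqrt{\tq}}f_d-\vp_d\big\|_1,\qquad
V_n(d)=\frac Ln\big(L+\|f_d\|_\vp^2+\|f_d'\|_\vp^2\big).
\]
There are constants $C_0,C$ such that, for all large $n$,
\[
\{\EE_P(\widehat\mu_0-\mu_0)^2\}^{1/2}\le
\sup_{\delta^2\le d^2\le\delta^2+C_0}\big\{B_n(d)+CV_n(d)^{1/2}\big\}.
\]
\end{proposition}

The bound involves only functions of one variable, although $m_0$ may depend on all $p$ covariates in any way.

\subsection{Adaptive weights and confidence intervals}

Let $H_k$ be the Hermite polynomials orthogonal for the weight $e^{-x^2}$. For a given $q$, define
\begin{equation}\label{eq:basis}
e_k(x)=\frac{H_k(x/\sqrt s)\,e^{-x^2/(2s)}}{(2^kk!\sqrt{\pi s})^{1/2}},\qquad
\sigma_k=\frac{e^{-\kappa k}}{\sqrt{2\pi(1+s)}},\qquad
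\beta_k(d)=\int\vp_d\,e_k .
\end{equation}
The $e_k$ form an orthonormal basis of $L^2(\RR)$.
They are the singular functions of $T_{\sqrt q}$ as a map from $L^2(\RR)$ to $L^2(\vp)$, and the $\sigma_k$ are its squared singular values.
We invert this map on the modes for which $\sigma_k$ is at least of order $1/n$.

\medskip
\noindent\textbf{Algorithm 1} (Deconvolution weighting).
\begin{enumerate}[1.]
\item Compute $\tq$, $\hd$ and the scores $t_i$ as in Section~\ref{sec:score}.
\item Evaluate \eqref{eq:basis} at $\tq$, and set
\[
K=\lceil L/\kappa\rceil,\qquad f_d=\sum_{k<K}\frac{\beta_k(d)}{\sigma_k}\,T_{\sqrt{\tq}}\,e_k .
\]
\item Return $\widehat\mu_0$ from \eqref{eq:estimator}, $\widehat\tau=\bar y_1-\widehat\mu_0$, and $\widehat I=[\widehat\tau\pm L^2r_n(\hd)^{1/2}]$.
\end{enumerate}

\begin{theorem}[Adaptive estimation and inference]\label{thm:adaptive}
Under Assumptions~\ref{asm:design}--\ref{asm:outcome}, the following hold for all large $n$.
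\begin{enumerate}[(a)]
\item For every $P$, Algorithm~1 satisfies $\EE_P(\widehat\mu_0-\mu_0)^2\le CL^2r_n(\delta(P))$.
\item For every $P$, $\PP_P(\tau_{\mathrm{ATT}}\in\widehat I)\ge1-CL^{-2}$. With probability at least $1-Cn^{-2}$, the length of $\widehat I$ is at most $CL^2r_n(\delta(P))^{1/2}$.
\item Any interval for $\tau_{\mathrm{ATT}}$ with coverage at least $2/3$ throughout $\mathcal P_n(\delta)$ has worst-case expected length at least $cL^{-5/2}r_n(\delta)^{1/2}$ over that class.
\end{enumerate}
\end{theorem}

\subsection{The horizon for nonnegative weights}

Call weights \emph{outcome-free} if they depend only on the covariates, the treatment labels and independent randomisation.
Normalised inverse-probability weights, matching weights, entropy balancing weights \citep{hainmueller} and nonnegative stable balancing weights \citep{zubizarreta} are outcome-free, nonnegative and sum to one.
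Put $h_n^+=(2q_nL)^{1/2}$.

\begin{theorem}[Nonnegative weights]\label{thm:sign}
Suppose Assumptions~\ref{asm:design}--\ref{asm:outcome} hold.
\begin{enumerate}[(a)]
\item If $h_n^+-\delta_n\to\infty$, there are nonnegative outcome-free weights summing to one whose worst-case mean squared error over $\mathcal P_n(\delta_n)$ tends to zero.
\item If $\delta_n-h_n^+\to\infty$, all such weights satisfy
\[
\liminf_{n\to\infty}\sup_{P\in\mathcal P_n(\delta_n)}\EE_P\Big(\sum_{i:a_i=0}\gamma_iy_i-\mu_0\Big)^2\ge1 .
\]
The same holds for signed outcome-free weights with $\sum_i|\gamma_i|\le\Gamma_n$, provided $\Gamma_n\Phi\{-(\delta_n-h_n^+)/2\}\to0$.
\end{enumerate}
\end{theorem}

The two horizons satisfy $(h_n/h_n^+)^2=\sinh\kappa/\kappa>1$.
This ratio tends to one as $\psi\downarrow0$ and diverges as $\psi\uparrow1$.
When $2(1-\psi)<\omega<\omega_2$, Algorithm~1 converges at a polynomial rate, whereas any outcome-free weights with $\sum_i|\gamma_i|\le n^{o(1)}$ are inconsistent.

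\section{Discussion}

Under weak overlap, proportional dimension changes the rate of estimation and the range of shifts that can be corrected at all.
The effective sample size of the true density ratio therefore overstates the available information.
Once the shift passes the horizon, uniformly accurate estimation requires further assumptions, such as the affine predictive law of \citet{yang}.
Within the horizon, negative weights have a use unrelated to the outcome model: they undo the blurring caused by estimating the score.

The lower bounds extend to any larger model, including logistic propensity models with unrestricted covariate laws.
The upper bounds use Gaussianity.
Our outcome class and the affine class are not nested, since nonconstant affine surfaces are unbounded.
We have not determined the logarithmic factors in Theorem~\ref{thm:rate}, or the exact exponent under a prescribed bound on the condition number.
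The interval $\widehat I$ is conservative, and we have not studied its finite-sample performance.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}\textbf{\Large Appendices}\end{center}

\noindent\textbf{Organisation.}
Appendix~\ref{app:hermite} solves the one-dimensional problem.
Appendix~\ref{app:reduction} connects it to the high-dimensional problem in both directions.
Appendix~\ref{app:main} proves the main results.

\noindent\textbf{Notation.}
Constants $c,C>0$ may change between lines.
They depend only on $(\pi_0,\psi)$ and on quantities declared fixed.
The variable $N$ is standard normal, and $\|\cdot\|$ is the Euclidean norm.
The operator $T_\rho$ is self-adjoint on $L^2(\vp)$ and is a contraction on $L^1(\vp)$.
It satisfies $T_\rho T_{\rho'}=T_{\rho\rho'}$ and $T_\rho w_d=w_{\rho d}$.

The function $\Lambda_q(\theta)$ is bounded and Lipschitz in $q$ on compact subsets of $(0,1)$, uniformly in $\theta\in[0,1]$.
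On such subsets,
\begin{equation}\label{eq:stability}
|\log r_n(d;q')-\log r_n(\delta;q)|\le C\big(|d^2-\delta^2|+\delta^2|q'-q|\big).
\end{equation}
By \eqref{eq:strict}, $r_n(\delta;q)=1$ whenever $\delta^2\ge2L$. Finally,
\begin{equation}\label{eq:derivative}
\Lambda_q'(\theta)=\frac{\kappa\sinh\kappa}{2q\sinh^2(\kappa-\kappa\theta/2)},
\end{equation}
which increases from $0$ to $\infty$ on $(-\infty,2)$.

\section{Hermite-Function Tools}\label{app:hermite}

In this appendix $q$ ranges over a fixed compact subset of $(0,1)$, and all bounds are uniform over that set.
Write $T=T_{\sqrt q}$, $\Lambda=\Lambda_q$ and $\lambda=e^{-\kappa}$, so that $\lambda^2=(1-s)/(1+s)$.
After rescaling, the classical Hermite identities \citep{szego} and the uniform bound of \citet{indritz} read
\begin{gather}
\sum_ke_k(x)\frac{t^k}{\sqrt{k!}}=(\pi s)^{-1/4}\exp\Big(-\frac{x^2}{2s}+\sqrt{\frac2s}\,xt-\frac{t^2}2\Big),
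\qquad \|e_k\|_\infty\le(\pi s)^{-1/4},\label{eq:generating}\\
xe_k=\sqrt{s/2}\,\big(\sqrt k\,e_{k-1}+\sqrt{k+1}\,e_{k+1}\big),\qquad
e_k'=\frac{\sqrt k\,e_{k-1}-\sqrt{k+1}\,e_{k+1}}{\sqrt{2s}},\label{eq:ladder}\\
s^2e_k''=\{x^2-s(2k+1)\}e_k,\label{eq:ode}\\
\sum_k\sigma_ke_k(x)e_k(x')=\frac1{2\pi s}\exp\Big(-\frac{x^2+x'^2-2qxx'}{2s^2}\Big).\label{eq:mehler}
\end{gather}
The last identity is Mehler's formula with parameter $\lambda$.
Its right side is the standard bivariate normal density with correlation $q$.

\subsection{Truncated inversion}

For $g\in L^2(\RR)$, put $g_k=\int ge_k$ and
\[
\Pi_Kg=\sum_{k<K}g_ke_k,\qquad D_Kg=\sum_{k<K}\sigma_k^{-1}g_k\,Te_k .
\]

\begin{lemma}\label{lem:inverse}
We have $\|Tg\|_\vp^2=\sum_k\sigma_kg_k^2$ and $\|g-\Pi_Kg\|_1^2\le C\sum_{k\ge K}(k+1)g_k^2$.
The function $f=D_Kg$ is Lipschitz and satisfies
\[
\vp\,Tf=\Pi_Kg,\quad
\|f\|_\vp^2=\sum_{k<K}\frac{g_k^2}{\sigma_k},\quad
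\|f'\|_\vp^2\le CK\|f\|_\vp^2,\quad
\|f\|_\infty\le Ce^{\kappa K}\|g\|_2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mehler}, $\vp\,T^2e_k=\sigma_ke_k$.
Self-adjointness then shows that the $Te_k$ are orthogonal in $L^2(\vp)$, with squared norms $\sigma_k$.
This proves the three identities.

For $h=g-\Pi_Kg$, Cauchy--Schwarz gives $\|h\|_1^2\le\pi\int(1+x^2)h^2$.
The first relation in \eqref{eq:ladder} bounds this integral as claimed.

Next, $(Te_k)'=\sqrt q\,T(e_k')$ is bounded, so $f$ is Lipschitz.
The second relation in \eqref{eq:ladder} writes $f'$ as a difference of two orthogonal sums.
Each has squared norm at most $CK\|f\|_\vp^2$, because $\sigma_{k\pm1}\le C\sigma_k$.
The supremum bound follows from $|g_k|\le\|g\|_2$ and \eqref{eq:generating}.
\end{proof}

\subsection{Coefficients of the target density}

\begin{lemma}\label{lem:coefficients}
Write $\beta_k=\beta_k(\delta)$.
\begin{enumerate}[(a)]
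\item For $\theta\in[0,1]$,
\[
\sum_k\beta_k^2e^{\kappa\theta k}\le Ce^{\delta^2\Lambda(\theta)},\qquad
\sum_k(k+1)\beta_k^2e^{\kappa\theta k}\le C(1+\delta^2)e^{\delta^2\Lambda(\theta)}.
\]
\item If $\delta^2\le3L$, some $k\ge0$ satisfies $\beta_k^2\min(1,e^{\kappa k}/n)\ge cL^{-2}r_n(\delta;q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $b_s=\sqrt{2s}/(1+s)$ and $C_s^2=\sqrt{s/\pi}/(1+s)$.
Integrating \eqref{eq:generating} against $\vp_\delta$ gives
\begin{equation}\label{eq:beta-gen}
\sum_k\beta_k\frac{t^k}{\sqrt{k!}}=C_s\exp\Big\{-\frac{\delta^2}{2(1+s)}+b_s\delta t+\frac{\lambda^2t^2}{2}\Big\}.
\end{equation}
For $z=e^{\kappa\theta}$ with $\theta<2$, direct simplification gives
\begin{equation}\label{eq:algebra}
\frac{zb_s^2}{1-z\lambda^2}-\frac1{1+s}=\frac{z-1}{(1+s)-(1-s)z}=\Lambda(\theta).
\end{equation}

\textbf{Part (a).}
Let $X,X'$ be independent $\cN(b_s\delta,\lambda^2)$ variables.
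By \eqref{eq:beta-gen}, $\beta_k=C_se^{-\delta^2/(2+2s)}\EE X^k/\sqrt{k!}$.
For $0<z<\lambda^{-2}$ we have $\EE e^{z|XX'|}<\infty$, and hence
\[
\sum_k\beta_k^2z^k=C_s^2e^{-\delta^2/(1+s)}\EE e^{zXX'}
=\frac{C_s^2}{\sqrt{1-z^2\lambda^4}}\,e^{\delta^2\Lambda(\theta)} .
\]
The last step uses the independence of $X+X'$ and $X-X'$, together with \eqref{eq:algebra}.
This identity and its derivative on $1\le z\le\lambda^{-1}$ prove (a).

\textbf{Part (b).}
If $\delta<1$, take $k=0$; then $\beta_0\ge c$ and $r_n(\delta;q)\le C/n$.

Suppose $\delta\ge1$ and $k\ge1$.
Choose $t>0$ with $b_s\delta t+\lambda^2t^2=k$.
Let $Y_1,Y_2$ be independent Poisson variables with means $\ell_1=b_s\delta t$ and $\ell_2=\lambda^2t^2/2$.
Extracting the $k$th coefficient in \eqref{eq:beta-gen} gives
\[
\beta_k=C_se^{-\delta^2/(2+2s)}\sqrt{k!}\;t^{-k}e^{\ell_1+\ell_2}\,\PP(Y_1+2Y_2=k).
\]
Since $\ell_1+2\ell_2=k\ge1$ and $\delta\ge1$, we have $\ell_1\ge c$.
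Consider the outcome $Y_2=\lfloor\ell_2\rfloor$ and $Y_1=k-2\lfloor\ell_2\rfloor\in[\ell_1,\ell_1+2)$.
By Stirling's formula it has probability at least $c/k$.

Set $z=t^2/k<\lambda^{-2}$, so that $t=zb_s\delta/(1-z\lambda^2)$.
Using $k!\ge(k/e)^k$ and \eqref{eq:algebra},
\[
\beta_k^2\ge ck^{-2}z^{-k}e^{\ell_1-\delta^2/(1+s)}\ge ck^{-2}e^{-\delta^2I(k/\delta^2)},
\qquad I(x)=\sup_{\theta<2}\{\kappa\theta x-\Lambda(\theta)\}.
\]
By \eqref{eq:derivative}, $I$ is smooth on $(0,\infty)$.

Let $\theta_*$ attain the minimum in \eqref{eq:rate}.
Put $k_*=\delta^2\Lambda'(\theta_*)/\kappa$ and $k=\lceil k_*\rceil\le CL$.
Both $k/\delta^2$ and $k_*/\delta^2$ lie in a fixed compact subset of $(0,\infty)$. Therefore
\[
\delta^2I(k/\delta^2)\le\delta^2I(k_*/\delta^2)+C=\kappa\theta_*k_*-\delta^2\Lambda(\theta_*)+C .
\]
Optimality of $\theta_*$ gives $\kappa k_*\ge L$ if $\theta_*=0$, $\kappa k_*=L$ if $0<\theta_*<1$, and $\kappa k_*\le L$ if $\theta_*=1$.
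In each case, $\min(1,e^{\kappa k}/n)\ge e^{\theta_*(\kappa k_*-L)}$.
Multiplying these bounds proves (b).
\end{proof}

\subsection{Localisation at the turning point}

\begin{lemma}\label{lem:local}
Fix $\zeta\in(0,1/2)$ and put $x_K=\sqrt{2sK}$.
Let $g$ be smooth, with the $L^2$ norms of its derivatives of orders $0,\dots,8$ bounded by a fixed constant.
The following hold as $K\to\infty$, uniformly over such $g$.
\begin{enumerate}[(a)]
\item If $g$ is supported in $[-x_K+\zeta,x_K-\zeta]$, then $\|g-\Pi_Kg\|_1\to0$.
\item If $g$ is supported in $[x_K+\zeta,x_K+1/\zeta]$, then $\|\Pi_Kg\|_\infty=O(x_K^{-3})$ and $\|\Pi_Kg\|_2^2=O(x_K^{-7})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $k\ge K$ in case (a) and $k<K$ in case (b).
Put $U_k(x)=x^2-s(2k+1)$ and $d_k=x_K+|k-K|$.
On the relevant interval, $|U_k|\ge cd_k$, $|U_k'|\le Cx_K$ and $U_k''=2$.
Thus $1/U_k$ and each of its derivatives of fixed order are $O(1/d_k)$ there.

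By \eqref{eq:ode} and integration by parts, $\int ge_k=s^2\int(g/U_k)''e_k$.
Applying this identity four times gives $|g_k|\le Cd_k^{-4}$.

In case (a), Lemma~\ref{lem:inverse} yields $\|g-\Pi_Kg\|_1^2\le C\sum_{k\ge K}(k+1)d_k^{-8}=O(x_K^{-5})$.
In case (b), use $\sum_{k<K}d_k^{-4}=O(x_K^{-3})$, $\sum_{k<K}d_k^{-8}=O(x_K^{-7})$ and $\|e_k\|_\infty\le C$.
\end{proof}

\section{Reduction from High Dimension}\label{app:reduction}

\subsection{Geometry of the estimated score}

The construction in Section~\ref{sec:score} is invariant under invertible affine maps of the covariates.
In this subsection and the next, we may therefore take $\PP_0=\cN(0,I)$ and $\PP_1=\cN(\delta u_*,I)$, where $\|u_*\|=1$ and $\delta=\delta(P)$.
Put $u=W^{-1}\Delta/\|W^{-1}\Delta\|$ and $\rho=u^\top u_*$.

\begin{lemma}[Pilot score]\label{lem:pilot}
Given $(\rho,\hd)$, we have $u=\rho u_*+\sqrt{1-\rho^2}\,U$, with $U$ uniform on the unit sphere of $u_*^\perp$.
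If $\delta^2\le3L$, then with probability at least $1-Cn^{-2}$,
\begin{equation}\label{eq:good-pilot}
\delta^2\le\hd^{\,2}\le\delta^2+C_0,\qquad |\rho|\le\sqrt{\tq},\qquad
\big|\rho\hd/\sqrt{\tq}-\delta\big|\le CL/\sqrt n .
\end{equation}
If $\delta^2>3L$, then $\hd^{\,2}\ge2L$ with probability at least $1-Cn^{-2}$.
\end{lemma}

\begin{proof}
Here $\Delta\sim\cN(\delta u_*,vI)$ with $v=1/n_1+1/(n_0-2m)$.
The matrix $W$ is an independent standard Wishart matrix with $M$ degrees of freedom.
Their joint law is invariant under orthogonal maps fixing $u_*$, which proves the first claim.

Condition on $\Delta$ and take its direction as the first coordinate.
We use the Wishart partition theorem \citep[Theorem~3.2.10]{muirhead}.
It states that $1/(W^{-1})_{11}\sim\chi^2_{M-p+1}$ and $W_{22}^{-1}W_{21}\mid W_{22}\sim\cN(0,W_{22}^{-1})$, where $W_{22}$ is standard Wishart of dimension $p-1$.
Applying the first fact also to $W_{22}$ shows that $\|W_{22}^{-1}W_{21}\|^2$ is distributed as a ratio of independent $\chi^2_{p-1}$ and $\chi^2_{M-p+2}$ variables.
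Since $W^{-1}\Delta$ is a positive multiple of $(1,-W_{22}^{-1}W_{21})$,
\[
\frac{\hd^{\,2}}{\|\Delta\|^2}\sim\frac{M-p}{\chi^2_{M-p+1}},\qquad
u=\sqrt J\frac{\Delta}{\|\Delta\|}+\sqrt{1-J}\,U',\qquad
J\sim\mathrm{Beta}\Big(\frac{M-p+2}2,\frac{p-1}2\Big),
\]
where $U'$ is uniform on the unit sphere of $\Delta^\perp$.

Put $\iota=\sqrt{L/n}$.
Gaussian and chi-square tail bounds give, with probability at least $1-Cn^{-2}$,
\begin{gather*}
\Delta^\top u_*=\delta+O(\iota),\qquad \|\Delta\|^2=\delta^2+pv+O\{(1+\delta)\iota\},\\
\hd/\|\Delta\|=1+O(\iota),\qquad J=\tq+O(\iota),\qquad u_*^\top U'=O(\iota).
\end{gather*}
For $\delta^2\le3L$, these imply $\hd^{\,2}=\delta^2+pv+o(1)$ and $\rho\hd/\sqrt{\tq}=\delta+O(\sqrt L\,\iota)$.
Because $pv$ has a positive finite limit, $\hd-\delta\ge c/\sqrt L$.
It follows that $|\rho|\le\sqrt{\tq}$, which completes \eqref{eq:good-pilot}.
For $\delta^2>3L$, use $\hd\ge\{1-O(\iota)\}\{\delta-O(\iota)\}$.
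\end{proof}

\begin{lemma}[Averaging over the score error]\label{lem:sphere}
Fix $|\rho|\le1$, $f\in L^2(\vp)$ and $m_0:\RR^p\to[-1,1]$.
For $U$ uniform on the unit sphere of $u_*^\perp$, define
\[
G_U(x)=f\big(\rho u_*^\top x+\sqrt{1-\rho^2}\,U^\top x\big)-T_\rho f(u_*^\top x).
\]
Then $\EE_U\big(\int m_0G_U\,d\PP_0\big)^2\le\|f\|_\vp^2/(p-1)$.
\end{lemma}

\begin{proof}
Let $\widehat f_j$ be the coefficients of $f$ in the orthonormal Hermite polynomials of $L^2(\vp)$.
For unit vectors $v,v'$, we have $\int f(v^\top x)f(v'^\top x)\,d\PP_0=\sum_j\widehat f_j^{\,2}(v^\top v')^j$.
The second term of $G_U$ is the conditional mean of the first given $u_*^\top x$. Hence
\[
\int G_UG_{U'}\,d\PP_0=\sum_j\widehat f_j^{\,2}\big[\{\rho^2+(1-\rho^2)U^\top U'\}^j-\rho^{2j}\big]
=\sum_{l\ge1}\alpha_l(U^\top U')^l,
\]
where $\alpha_l\ge0$ and $\sum_l\alpha_l\le\|f\|_\vp^2$.

Let $U'$ be an independent copy of $U$, and let $\EE h(U)^2=1$.
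For $l=1$,
\[
\EE\{h(U)h(U')U^\top U'\}=\|\EE\{h(U)U\}\|^2\le1/(p-1).
\]
For $l\ge2$,
\[
\EE\{h(U)h(U')(U^\top U')^l\}\le\EE\{h(U)^2(U^\top U')^2\}=1/(p-1).
\]
Thus $\EE_U\{h(U)G_U\}$ has squared $L^2(\PP_0)$ norm at most $\|f\|_\vp^2/(p-1)$.
Take its inner product with $m_0$ and maximise over $h$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:score}}

Let $A$ and $S$ be the sample mean and standard deviation of $u^\top x$ on the calibration fold, so that $t_i=(u^\top x_i-A)/S$.
Given the pilot data, these are the mean and standard deviation of $m$ independent standard normals.
They are therefore independent of the pilot data.
Writing $E=|A|+|S-1|$, we have $\EE E^2\le C/m$ and $\PP(E>L^{-3})\le Cn^{-2}$.

Work on the event where \eqref{eq:good-pilot} holds and $E\le L^{-3}$.
Because of clipping, its complement contributes at most $C/n$ to the root mean squared error.
Condition on $(\rho,\hd)$, and put $f=f_{\hd}$ and $\widetilde f(t)=f\{(t-A)/S\}$.
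Clipping cannot increase the error, and the unclipped error is $E_1+E_2+E_3+E_4$, where
\begin{align*}
E_1&=\frac1m\sum_{i\in\mathcal I_{\mathrm E}}\widetilde f(u^\top x_i)y_i-\int m_0(x)\widetilde f(u^\top x)\,d\PP_0,
&E_2&=\int m_0(x)(\widetilde f-f)(u^\top x)\,d\PP_0,\\
E_3&=\int m_0G_U\,d\PP_0,
&E_4&=\int m_0(x)(T_\rho f-w_\delta)(u_*^\top x)\,d\PP_0 .
\end{align*}

\textbf{Sampling error.}
On $[-L,L]$, the density of $(N-A)/S$ is at most $2\vp$.
The complement has probability at most $2e^{-L^2/4}$, and $\|f\|_\infty\le n^2$.
Hence $\|\widetilde f\|_\vp^2\le2\|f\|_\vp^2+1$.
Given the pilot and calibration data, $E_1$ is centred with variance at most $(2\|f\|_\vp^2+1)/m$.

\textbf{Calibration error.}
For $t\in[0,1]$, put $N_t=(1-t)N+t(N-A)/S$. Then
\[
|E_2|\le CE\int_0^1\EE_N\big\{|f'(N_t)|(1+|N_t|)\big\}\,dt .
\]
The density $\pi_t$ of $N_t$ is normal, with mean near zero and variance near one.
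Thus $\int(1+|x|)^2\pi_t^2/\vp\le C$, and Cauchy--Schwarz gives $|E_2|\le CE\|f'\|_\vp$.

\textbf{Direction error.}
By Lemmas~\ref{lem:pilot} and~\ref{lem:sphere}, the conditional second moment of $E_3$ is at most $\|f\|_\vp^2/(p-1)$.

\textbf{Bias.}
Put $\varrho=\rho/\sqrt{\tq}\in[-1,1]$. We have
\[
T_\rho f-w_\delta=T_\varrho\big(T_{\sqrt{\tq}}f-w_{\hd}\big)+\big(w_{\varrho\hd}-w_\delta\big).
\]
Contraction in $L^1(\vp)$ and the bound $\|\vp_d-\vp_\delta\|_1\le|d-\delta|$ give $|E_4|\le B_n(\hd)+CL/\sqrt n$.

Combine the four bounds by Minkowski's inequality, use $1/m\le2L/n$, and average over $(\rho,\hd)$. \qed

\subsection{Least favourable designs}\label{app:prior}

Let $p'=p-1$ and $1/L\le\ve\le\ve_0$, where $\ve_0<\psi/4$ is a small constant.
For $b\in\RR^{p'}$, generate
\[
x_i=(x_{i1},z_i),\qquad x_{i1}=b^\top z_i+\delta a_i+\xi_i,
\]
with $z_i\sim\cN(0,I_{p'})$ and $\xi_i\sim\cN(0,1)$ all independent.
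This design satisfies Assumption~\ref{asm:design} with $\delta(P)=\delta$.
The spectrum of $\Sigma$ lies in $[(1+\|b\|)^{-2},(1+\|b\|)^2]$.
For the surface $m_0(x)=g(x_1-b^\top z)$, the estimand is $\mu_0=\int g\vp_\delta$, whatever the value of $b$.

Let $Z$ be the $n\times p'$ matrix with rows $z_i^\top$, and put $H=Z(Z^\top Z)^{-1}Z^\top$.
The smallest singular value of $Z$ is below $\sqrt n-\sqrt{p'}-t$ with probability at most $e^{-t^2/2}$ \citep{davidson}.
Hence $\mathcal E=\{Z^\top Z\succeq c_0nI\}$ has probability tending to one for some $c_0>0$.
Given $\mathcal E$, $H$ remains a uniformly distributed projection of rank $p'$.

Take the prior $b\sim\cN\{0,I/(c_0\ve n)\}$.
On $\mathcal E$, write $b=b_1+b_2$, where $b_1,b_2$ are independent centred Gaussian vectors given $Z$, and $b_2$ has covariance $\ve^{-1}(Z^\top Z)^{-1}$.
Let $\mathcal F$ be generated by all covariates and $b_1$.
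Given $(Z,b_1)$, this field reveals exactly $Zb_2+\xi$, and $Zb_2\sim\cN(0,H/\ve)$.
Thus, with $\vartheta=1/(1+\ve)$,
\begin{equation}\label{eq:posterior}
\xi\mid\mathcal F\sim\cN(\bar\xi,\vartheta H),\qquad \bar\xi\mid Z\sim\cN(0,I-\vartheta H).
\end{equation}

\begin{lemma}[Indistinguishable response surfaces]\label{lem:reduction}
There are a constant $C_1$ and a sequence $o_n\to0$ with the following property.
Let $1/L\le\ve\le\ve_0$ and $q'=q_n+2\ve$. Suppose
\begin{equation}\label{eq:g-conditions}
\|g\|_\infty\le1,\qquad \EE g(\sqrt2N)^2\le L^{-3},\qquad
\|T_{\sqrt{q'}}\,g\|_\vp^2\le n^{-1-C_1\ve}/L .
\end{equation}
Then, for every $\delta\ge0$, there are two priors on $\mathcal P_n(\delta)$ under which $\mu_0=\pm\int g\vp_\delta$, respectively, and whose data mixtures are within $o_n$ in total variation.
Under both priors, treated outcomes vanish and the spectrum of $\Sigma$ lies in $[\ve/C_1,C_1/\ve]$.
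The minimax risk over these laws is at least $(1-o_n)(\int g\vp_\delta)^2$.
\end{lemma}

\begin{proof}
Let the control outcomes take values $\pm1$ with mean $g(\xi_i)$, and let $Q_g$ be the data law averaged over $b$.
We show that $\mathrm{TV}(Q_g,Q_0)\to0$ uniformly.
It suffices to do so conditionally on $\mathcal E$ and with $b_1$ revealed.

\textbf{Step 1: The second moment.}
Under $Q_0$, the control outcomes are independent fair signs, independent of $\mathcal F$.
The likelihood ratio is $\mathcal L=\EE[\prod_{i:a_i=0}\{1+y_ig(\xi_i)\}\mid\mathcal F]$, with $y$ held fixed.
If $\xi,\xi'$ are independent draws from the posterior \eqref{eq:posterior}, then
\[
\EE_{Q_0}\mathcal L^2=\EE\prod_{i:a_i=0}\{1+g(\xi_i)g(\xi_i')\}.
\]
Put $\xi_\pm=(\xi\pm\xi')/\sqrt2$.
Given $Z$, these vectors are independent, with $\xi_-\sim\cN(0,\vartheta H)$ and $\xi_+\sim\cN(0,2I-\vartheta H)$.

\textbf{Step 2: Comparison with independent coordinates.}
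After averaging over $H$, the law of $(\xi_+,\xi_-)$ is invariant under a common orthogonal map.
It is therefore determined by the joint law of
\[
\|\xi_-\|^2,\qquad Y=\xi_+^\top\xi_-/\|\xi_-\|,\qquad \|\xi_+\|^2-Y^2 .
\]
Since $\xi_-$ lies in the range of $H$, these three variables are independent.
Their laws are $\vartheta\chi^2_{p'}$, $\cN(0,2-\vartheta)$ and $2\chi^2_{n-p'}+(2-\vartheta)\chi^2_{p'-1}$, with independent summands in the last.

Let $J_-\sim\mathrm{Beta}\{p'/2,(n-p')/2\}$ and $J_+\sim\mathrm{Beta}\{(p'-1)/2,(n-p')/2\}$ be independent, and set
\[
v_-=\vartheta J_-,\qquad v_+=2-\vartheta J_+ .
\]
By the beta--gamma identity, the first and third laws are those of $v_-\chi^2_n$ and $v_+\chi^2_{n-1}$.

For comparison, independent vectors $\xi_\pm\sim\cN(0,v_\pm I_n)$ give the three independent laws $v_-\chi^2_n$, $\cN(0,v_+)$ and $v_+\chi^2_{n-1}$.
Only the law of $Y$ differs.
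The true law of $(\xi_+,\xi_-)$ is thus obtained by drawing $(v_+,v_-)$, drawing these independent vectors, and reweighting by $\ell(Y)$.
Here $\ell$ is the density of $\cN(0,2-\vartheta)$ relative to $\cN(0,v_+)$.
Because $1\le2-\vartheta\le v_+\le2$, the function $\ell$ is bounded by $\sqrt2$ and is uniformly Lipschitz.

Given $(v_+,v_-)$, let $F$ be the mean of $g(\xi_1)g(\xi_1')$ under the comparison law. Then
\begin{equation}\label{eq:second-moment}
\EE_{Q_0}\mathcal L^2=\EE\big[(1+F)^{n_0}\,\widetilde\EE\,\ell(Y)\big].
\end{equation}
Under $\widetilde\EE$ the coordinate pairs are independent, and each control pair is tilted by $\{1+g(\xi_i)g(\xi_i')\}/(1+F)$.

\textbf{Step 3: Bounding $F$.}
Under the comparison law, $\xi_1$ and $\xi_1'$ have variance $\bar v=(v_++v_-)/2\in[1/2,3/2]$ and covariance $\bar v-v_-\ge0$.
Write $g^{[v]}(x)=\EE g(x+\sqrt vN)$. Then
\begin{equation}\label{eq:F-crude}
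0\le F=\EE\,g^{[v_-]}\big(\sqrt{\bar v-v_-}\,N\big)^2\le\EE g(\sqrt{\bar v}N)^2\le2L^{-3}.
\end{equation}
The last inequality holds because the $\cN(0,\bar v)$ density is at most twice the $\cN(0,2)$ density.

Let $\mathcal A$ be the event that both $|J_\pm-p/n|\le\ve$.
Chi-square tail bounds give $\PP(\mathcal A^c)\le Ce^{-cn/L^2}$.
By \eqref{eq:F-crude}, $\mathcal A^c$ contributes at most $C\exp(2nL^{-3}-cnL^{-2})=o(1)$ to \eqref{eq:second-moment}.

On $\mathcal A$, we have $v_-\ge p/n-2\ve=1-q'$ and $|\bar v-1|\le\ve$.
Jensen's inequality gives
\[
F\le\EE\,g^{[1-q']}\big(\sqrt{q'+\bar v-1}\,N\big)^2 .
\]
On $\{x^2\le4L\}$, the $\cN(0,q'+\bar v-1)$ density is at most $2n^{C\ve}$ times the $\cN(0,q')$ density.
The complement has probability at most $2n^{-2}$, since the variance is at most one.
Also, $\EE g^{[1-q']}(\sqrt{q'}N)^2=\|T_{\sqrt{q'}}\,g\|_\vp^2$.
Taking $C_1\ge C$ gives $F\le2/(nL)+2n^{-2}$.
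Hence $(1+F)^{n_0}\to1$ uniformly on $\mathcal A$.

\textbf{Step 4: The remaining factor.}
Each tilt is at most two and is invariant under $\xi_{-,i}\mapsto-\xi_{-,i}$.
By \eqref{eq:F-crude} and $\|g\|_\infty\le1$, it differs from one by $O(L^{-3/2})$ in $L^2$.
Consequently,
\[
\widetilde\EE\,\xi_{+,i}\xi_{-,i}=0,\qquad
\widetilde\EE\,\xi_{-,i}^2=v_-+o(1),\qquad
\widetilde\EE\,\xi_{+,i}^2\xi_{-,i}^2=v_+v_-+o(1),
\]
and moments of each fixed order are uniformly bounded.
On $\mathcal A$, $v_-$ is bounded away from zero.
Apply the Berry--Esseen theorem to $\xi_+^\top\xi_-$ and Chebyshev's inequality to $\|\xi_-\|^2$.
These show that the tilted law of $Y$ approaches $\cN(0,v_+)$ uniformly.
Since $\ell$ is bounded, Lipschitz and has mean one under that law, $\widetilde\EE\,\ell(Y)\to1$.

\textbf{Step 5: Conclusion.}
We have shown that $\EE_{Q_0}\mathcal L^2\to1$, so $\mathrm{TV}(Q_g,Q_0)\to0$.
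The same argument applies to $-g$.
Conditioning the prior on $\|b\|^2\le1/(c_0\ve)$ changes each mixture by at most $\PP(\chi^2_{p'}>n)=o(1)$.
This gives the spectral bounds after enlarging $C_1$.

Finally, for $\mu=\int g\vp_\delta$, we have $\{(\widehat\mu-\mu)^2+(\widehat\mu+\mu)^2\}/2\ge\mu^2$.
Integrating against the minimum of the two mixtures proves the risk bound.
\end{proof}

\section{Proofs of the Main Results}\label{app:main}

\subsection{Proofs of Theorems~\ref{thm:rate} and~\ref{thm:adaptive}}

\textbf{Upper bound.}
Let $\delta=\delta(P)$.
If $\delta^2>3L$, then $r_n(\delta)=1$ and clipping suffices.
Otherwise, apply Proposition~\ref{prop:score} to $f_d=D_K\vp_d$, with the basis evaluated at $\tq$.
Lemma~\ref{lem:inverse} gives $\|f_d\|_\infty\le Cn$.

For $\theta\in[0,1]$, the choice $K=\lceil L/\kappa\rceil$ gives
\[
1\le(e^{\kappa k}/n)^\theta\quad(k\ge K),\qquad e^{\kappa k}/n\le(e^{\kappa k}/n)^\theta\quad(k<K).
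\]
Lemmas~\ref{lem:inverse} and~\ref{lem:coefficients}(a), minimised over $\theta$, now yield
\[
B_n(d)^2\le C(1+d^2)\,r_n(d;\tq),\qquad
\|f_d\|_\vp^2\le Cn\,r_n(d;\tq),\qquad
V_n(d)\le CL^2r_n(d;\tq).
\]
Since $|\tq-q_n|\le C/L$, \eqref{eq:stability} gives $r_n(d;\tq)\le Cr_n(\delta)$ for $\delta^2\le d^2\le\delta^2+C_0$.
This proves Theorem~\ref{thm:adaptive}(a).
Because $r_n$ is nondecreasing, it also proves the upper bound in Theorem~\ref{thm:rate}.

\textbf{Coverage and length.}
If $\delta^2\le3L$, then \eqref{eq:good-pilot} implies $r_n(\delta)\le r_n(\hd)\le Cr_n(\delta)$.
Also, $\EE(\widehat\tau-\tau_{\mathrm{ATT}})^2\le CL^2r_n(\delta)$.
Markov's inequality bounds the noncoverage probability by $CL^{-2}$.
If $\delta^2>3L$, Lemma~\ref{lem:pilot} gives $r_n(\hd)=r_n(\delta)=1$ with probability at least $1-Cn^{-2}$.
In that case $\widehat I$ contains $[-2,2]$.
This proves Theorem~\ref{thm:adaptive}(b).

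\textbf{Lower bound.}
By monotonicity it suffices to consider $\delta^2\le3L$.
Evaluate the basis at $q'=q_n+2\ve$, and take $k$ from Lemma~\ref{lem:coefficients}(b).
For a small constant $c$, the function
\[
g=cL^{-3/2}n^{-C_1\ve/2}\min(1,e^{\kappa k}/n)^{1/2}\,e_k
\]
satisfies \eqref{eq:g-conditions}, by \eqref{eq:generating} and Lemma~\ref{lem:inverse}.
Lemma~\ref{lem:coefficients}(b) and \eqref{eq:stability} give
\begin{equation}\label{eq:separation}
\Big(\int g\vp_\delta\Big)^2\ge cL^{-5}n^{-C\ve}r_n(\delta).
\end{equation}
With $\ve=1/L$, Lemma~\ref{lem:reduction} proves the lower bound in Theorem~\ref{thm:rate}.

An interval with coverage at least $2/3$ contains both values $\pm\int g\vp_\delta$ with probability at least $1/3-o_n$ under either mixture.
Together with \eqref{eq:separation}, this proves Theorem~\ref{thm:adaptive}(c). \qed

\subsection{Proofs of Theorem~\ref{thm:horizon} and Corollary~\ref{cor:regimes}}\label{app:horizon}

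The function $R_n$ is nondecreasing with values in $[0,1]$, and $\Phi^2$ is a continuous distribution function.
It therefore suffices to prove $R_n(h_n+t)\to\Phi(t)^2$ for each fixed $t\in\RR$.
Fix $\zeta\in(0,1/2)$.

\textbf{Upper bound.}
Evaluate the basis at $\tq$ and take $K=\lceil(L-L^{1/4})/\kappa\rceil$.
Then $x_K=h_n+o(1)$.
Let $\chi:\RR\to[0,1]$ be smooth, supported in $\{|x|\le x_K-\zeta\}$, and equal to one on $\{|x|\le x_K-2\zeta\}$.
Choose it so that its derivatives are bounded in terms of $\zeta$ alone.

Use the profiles $f_d=D_K(\chi\vp_d)$.
Lemma~\ref{lem:inverse} gives $\|f_d\|_\infty\le Cn$ and $V_n(d)\le CL^2e^{-L^{1/4}}\to0$.
By Lemma~\ref{lem:local}(a), uniformly in $d\ge0$,
\[
B_n(d)\le\|(1-\chi)\vp_d\|_1+o(1)\le\Phi(d-x_K+2\zeta)+o(1).
\]
If $\delta(P)\le h_n+t$, then $\delta(P)^2\le3L$ for large $n$.
Moreover, every $d$ appearing in Proposition~\ref{prop:score} is at most $h_n+t+o(1)$.
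Hence $\limsup R_n(h_n+t)\le\Phi(t+2\zeta)^2$.

\textbf{Lower bound.}
Evaluate the basis at $q'=q_n+2\ve$ and take $K=\lceil(L+C_1\ve L+L^{1/4})/\kappa\rceil$.
Fix a smooth function with values in $[0,1]$, supported in $[\zeta,1/\zeta]$ and equal to one on $[2\zeta,1/(2\zeta)]$.
Let $g_*$ be its translate by $x_K$, and put
\[
g=\frac{g_*-\Pi_Kg_*}{1+\|\Pi_Kg_*\|_\infty}.
\]
Then $\|g\|_\infty\le1$. Lemmas~\ref{lem:inverse} and~\ref{lem:local}(b) give
\[
\EE g(\sqrt2N)^2\le2\Phi(-x_K/\sqrt2)+Cx_K^{-7}=o(L^{-3}),\qquad
\|T_{\sqrt{q'}}\,g\|_\vp^2\le\frac{\sigma_K}{\zeta}\le\frac{n^{-1-C_1\ve}}{\zeta e^{L^{1/4}}}.
\]
Thus \eqref{eq:g-conditions} holds for large $n$.

Since $\|g-g_*\|_\infty\to0$, any $\delta=x_K+t+o(1)$ satisfies
\[
\int g\vp_\delta\ge\Phi(t-2\zeta)-\Phi\{t-1/(2\zeta)\}-o(1).
\]
For $\ve=1/L$, we have $x_K=h_n+o(1)$.
Apply Lemma~\ref{lem:reduction}, and let $\zeta\downarrow0$ in both bounds.
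This proves Theorem~\ref{thm:horizon}.

\textbf{The corollary.}
Theorem~\ref{thm:rate} gives $\alpha=\max_{0\le\theta\le1}\{\theta-\omega\Lambda_q(\theta)\}$.
By \eqref{eq:derivative}, $\Lambda_q$ is strictly convex, with $\Lambda_q'(0)=1/\omega_2$ and $\Lambda_q'(1)=1/\omega_1$.
Also, $\Lambda_q(0)=0$ and $\Lambda_q(1)=1/q$.
The three cases follow by locating the maximiser.
The final assertion follows from Theorem~\ref{thm:horizon}. \qed

\subsection{Proof of Theorem~\ref{thm:sign}}

\textbf{Part (a).}
Put $t_0=\sqrt{2L}-1$, $D=d/\sqrt{\tq}$ and $f_d(t)=w_D\{\min(t,t_0)\}$.
Then $0<f_d\le w_D$, $\|f_d\|_\infty\le e^{t_0^2/2}$ and $|f_d'|\le Df_d$.
In particular, $\|f_d\|_\vp^2\le Cne^{-\sqrt{2L}}$.
Since $T_{\sqrt{\tq}}w_D=w_d$, uniformly over $d^2\le\delta_n^2+C_0$ we have
\[
B_n(d)\le\int(w_D-f_d)\vp\le\Phi(D-t_0)\to0,\qquad V_n(d)\le CL^2e^{-\sqrt{2L}}\to0 .
\]
Apply Proposition~\ref{prop:score} to the outcomes $y_i/2$ and to the constant outcome $1/2$.
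In both cases the estimand lies in $[-1/2,1/2]$, so clipping is inactive with probability tending to one.
Thus $\sum_i\gamma_iy_i-\mu_0\to0$ and $\sum_i\gamma_i\to1$ in probability, uniformly over $\mathcal P_n(\delta_n)$.
Normalising the weights gives a bounded estimator that is uniformly consistent, so its worst-case mean squared error tends to zero.

\textbf{Part (b).}
Use the prior of Appendix~\ref{app:prior} with $\ve=1/L$, and adjoin any independent randomisation to $\mathcal F$.
The weights are then $\mathcal F$-measurable.

Each $H_{ii}$ has the $\mathrm{Beta}\{p'/2,(n-p')/2\}$ law.
Hence $\min_iH_{ii}\ge p/n-\ve$ with probability tending to one.
On this event, \eqref{eq:posterior} gives $\operatorname{Var}(\bar\xi_i\mid Z)\le q_n+2/L$.
Since $n\Phi(-\sqrt{2L})\to0$, with probability tending to one
\[
\max_i\bar\xi_i\le(2q_nL+4)^{1/2}\le h_n^++1 .
\]
Put $u_n=(\delta_n-h_n^+)/2$, and take the control outcomes $y_i=\mathbf 1\{\xi_i>h_n^++1+u_n\}$.
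Then $\mu_0=\Phi(u_n-1)\to1$.
The posterior variances in \eqref{eq:posterior} are at most one, so on the preceding event
\[
\EE\Big(\Big|\sum_i\gamma_iy_i\Big|\ \Big|\ \mathcal F\Big)\le\Gamma_n\Phi(-u_n)\to0 .
\]
The estimator therefore tends to zero in probability under the prior mixture, and its limiting Bayes risk is at least one.
Nonnegative normalised weights correspond to $\Gamma_n=1$. \qed

\subsection{Proof of Proposition~\ref{prop:design}}

\textbf{Part (a).}
Keep $\ve$ fixed and small, and set $\Gamma=C_1/\ve$.
Lemma~\ref{lem:reduction} and \eqref{eq:separation} give the first claim.
In the lower bound of Appendix~\ref{app:horizon}, $x_K\le(1+C\ve)h_n$ for large $n$.
That argument gives limiting risk at least $\Phi(t)^2$ at $\delta=x_K+t$.
Choose $C\ve<\zeta$, use monotonicity in $\delta$, and let $t\to\infty$.

\textbf{Part (b).}
Since $\omega_2\to0$ as $\psi\uparrow1$, choose $\psi'<1$ for which $\omega_2<\zeta$.
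Use $\lfloor\psi'n\rfloor$ active covariates, and let the others be independent standard normal noise in both groups.
These extra coordinates carry no information, so Corollary~\ref{cor:regimes}(c) applies.

\textbf{Part (c).}
We use the undetectability of a small covariance spike \citep[cf.][]{onatski}.
Under the null, both groups are $\cN(0,I)$ and control outcomes are fair signs, so $\mu_0=0$.
Under the alternative, draw a uniform unit vector $v$ and set $\PP_1=\cN(0,I+\beta vv^\top)$, for a small fixed $\beta>0$.
Give the control signs mean $\beta\{\cos(v^\top x)-e^{-1/2}\}$. Then
\[
\mu_0=\beta\{e^{-(1+\beta)/2}-e^{-1/2}\}\ne0,\qquad
\chi^2(\PP_1\|\PP_0)=(1-\beta^2)^{-1/2}-1\le\zeta .
\]
Let $Q=v^\top v'$, where $v'$ is an independent copy of $v$.
The likelihood ratio has second moment
\[
\EE\Big[(1-\beta^2Q^2)^{-n_1/2}\{1+\beta^2e^{-1}(\cosh Q-1)\}^{n_0}\Big]
\le\EE e^{n\beta^2Q^2}\le(1-2n\beta^2/p)^{-1/2}.
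\]
The last inequality holds because the even moments of $Q$ are at most those of $\cN(0,1/p)$.
For small $\beta$ the bound is below two, so the total variation distance is at most $1/2$.
The two estimands differ by a fixed amount, which proves the claim. \qed

\end{document}
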